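# MINIMAX LIMITS OF CONVEX DISTRIBUTED LEARNING UNDER GRADIENT-NORM-DRIVEN CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence guarantees in distributed learning usually require that every client keeps some chance of being heard. We study a recently proposed rule for autonomous clients that offers no such guarantee. A client joins the next round with a probability that decreases logistically, with slope parameter $b$, in its gradient norm relative to the mean norm of the current participants. The server may follow any randomized policy, but it broadcasts one model per round and cannot pay clients or misreport the mean. For $N$ clients with convex $L$-smooth objectives, initial distance $D$ and unrestricted dimension, we prove that the minimax error is
$$(1+o(1))\,\frac{LD^2}{(\log^* N)^2}\qquad (N\to\infty),$$
where $\log^*$ is the iterated logarithm. This holds for every fixed $b>0$, every fixed noise level, and every horizon $T\ge\log^*N$, however large. With exact gradients and gradient dissimilarity at most $\zeta$, the best error over all horizons is $\Theta_b(\min\{LD^2/(\log^*N)^2,\ \zeta D/\sqrt{\log^*N}\})$. With exact gradients and strongly convex clients of condition number $\kappa$, decoy models restore convergence in $\widetilde O(\sqrt\kappa\,e^{b(\kappa-1)})$ rounds. At high accuracy, $e^{b(\kappa-1)}/(30N)$ rounds are necessary when $N\ge2\kappa\ge6$ and $b(\kappa-1)\ge8\ln(8N)$.

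## 1 INTRODUCTION

In federated learning (FL), a server trains a model from updates computed by clients who keep their data (McMahan et al., 2017). Only some clients report in each round, and the resulting bias has been studied extensively. Wang & Ji (2022) analyzed general participation patterns, Sun et al. (2025) corrected the bias of Markovian participation, and Morishita (2026) corrected both enrollment and participation bias by inverse probability weighting. To reach the population optimum, these methods need all types of clients to keep appearing.

Anonymous (2026) proposed to let the clients decide. In their model for heterogeneous data, a client compares its gradient norm with the mean norm of the active clients, and tends to abstain when its own is larger. For static participation they proved a bound with an error floor of order $\zeta D$. They examined the dynamic rule by simulation, under uniform averaging, and observed that one group can crowd out another.

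This leaves open how much of the damage a better server could avoid. The logistic rule gives positive probability to every finite norm ratio, and the server can compute these probabilities for the clients it hears. It can also store gradients, reweight them, and broadcast models whose only purpose is to attract absent clients.

In this paper, we determine what the best server achieves against this rule, in the worst case over the objectives and the dimension. Our *contributions* are as follows:

- In Section 3, we show that for smooth convex objectives and fixed $b>0$, any number of rounds beyond $\log^*N$ is worth only $(1+o(1))\log^*N$ rounds of full participation. We obtain the minimax error with its leading constant, which does not depend on $b$.
- In Section 4, we add bounded dissimilarity and exact gradients. The floor $\zeta D$ can then be lowered to the order of $\min\{LD^2/(\log^*N)^2,\zeta D/\sqrt{\log^*N}\}$ and no further, even with only two groups of clients.
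- In Section 5, we consider strongly convex clients with exact gradients. The floor disappears, and in the high-autonomy regime the round complexity is $e^{b(\kappa-1)}$ up to polynomial factors.

Appendix A discusses related work and the tools we borrow. Appendices B–D contain the proofs.

## 2 Problem Formulation

A server and $N$ clients seek to minimize $F(\theta)=\frac1N\sum_{i}F_i(\theta)$ over $\mathbb R^d$. In round $r=0,\dots,T-1$, the server broadcasts a model $\theta^{(r)}$, and each client evaluates a stochastic gradient $g_i^{(r)}=g_i(\theta^{(r)},\xi_i^{(r)})$. The clients in the active set $\mathcal S^{(r)}$ send their gradients and identities. The initial model $\theta^{(0)}$ is prescribed, and we grant the server full participation in round $0$.

Later participation follows equation 69 of Anonymous (2026) with a common autonomy parameter $b>0$. We shift their index so that $\mathcal S^{(r)}$ reports on $\theta^{(r)}$. Define the *benchmark* and the *ratio* of client $i$ by
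$$M^{(r)}=\frac1{|\mathcal S^{(r)}|}\sum_{j\in\mathcal S^{(r)}}\|g_j^{(r)}\|,\qquad u_i^{(r)}=\frac{\|g_i^{(r)}\|}{M^{(r)}}.$$
Given the history $\mathcal F^{(r)}$ through round $r$, clients join $\mathcal S^{(r+1)}$ independently, with probabilities
$$p_i^{(r+1)}=\psi(u_i^{(r)}),\qquad \psi(u)=\frac1{1+e^{b(u-1)}}.\tag{1}$$
Two cases need conventions. For a zero benchmark, we set $0/0=1$, $x/0=\infty$ for $x>0$, and $\psi(\infty)=0$. An empty round produces no benchmark and leaves all probabilities unchanged.

A *server policy* chooses each model, and the output $\theta^{(T)}$, as an arbitrary randomized function of the messages received so far. It knows $N,T,b,d$ and the constants in the assumptions below. It cannot pay clients or alter (1).

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(t+1)=e^{\operatorname{tow}(t)}$, and let $\log^*x=\min\{t:\operatorname{tow}(t)\ge x\}$. Throughout, $\ell:=\log^*N$.

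## 3 Convex Objective Analysis

In this section, we show that informative clients can vanish within about $\ell$ rounds. We then show that the server can make full use of about $\ell$ rounds on every instance.

### 3.1 Assumptions and Minimax Error

**Assumption 1 (Convexity and Smoothness).** *Every $F_i$ is convex and $L$-smooth, and $F$ has a minimizer $\theta^\star$ with $\|\theta^\star-\theta^{(0)}\|\le D$.*

**Assumption 2 (Stochastic Gradients).** *The samples $\xi_i^{(r)}$ are fresh and independent. For every $\theta$, the vector $g_i(\theta,\xi_i^{(r)})$ has mean $\nabla F_i(\theta)$ and variance at most $\sigma^2$.*

The minimax error under these assumptions is
$$\mathcal E(N,T)=\sup_d\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\big[F(\theta^{(T)})-F(\theta^\star)\big].$$

### 3.2 Unraveling of Participation

Suppose that some *quiet* clients have negligible gradients and the remaining *loud* clients have equal norms. If the loud clients form a share $y$ of the active set, their ratio is $1/y$, so their next share is roughly $e^{-b/y}$. Each departure lowers the benchmark, and $1/y$ grows like a tower of exponentials.

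As an illustration, take $b=2$ and a loud majority of $60\%$, and replace all counts by their expectations. The attendance rates of the majority in rounds $0,1,2$ are then $1$, $0.21$ and $0.0036$. In round $3$ the rate is below $10^{-140}$.

For small $b$, a large loud group can sustain itself. We therefore split the loud clients into small groups at different scales, which leave one after another. Set $\delta=b/(32(1+b))$. Partition the clients into a quiet group $G_0$ and loud groups $G_1,\dots,G_m$ with $|G_j|\le\delta|G_0|$ for $j\ge1$. Call round $r$ *$K$-graded* if, for some $s>0$,
$$2^{j-1}s\le\|g_i^{(r)}\|\le2^js\qquad(i\in G_j,\ j\ge1),$$
and the quiet clients have a common gradient norm of at most $s/K$.

**Lemma 1 (Unraveling Time).** *For $b>0$, $m\ge1$ and $\epsilon\in(0,1)$, there are integers $C,N_0$, depending only on $(b,m,\epsilon)$, with the following property. Let $N\ge N_0$, $k=\ell+C$ and $K=2+\frac2b\ln(4NT/\epsilon)$. Under any policy, with probability at least $1-\epsilon$, every round $r\in[k,T)$ whose predecessors are all $K$-graded satisfies $\mathcal S^{(r)}\subseteq G_0$.*

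The proof is in Appendix B.1. The required gap $K$ between quiet and loud clients is only logarithmic in $NT$.

### 3.3 Simulating Full Participation

Direct reweighting meets two obstacles. Some probabilities are too small to invert, and the current model depends on the same participation decisions that determine the weights. We address the first by trimming, and the second by reserving a separate *panel* of clients for each future round.

Fix $\gamma\in(0,1/2]$ and an integer $k\ge1$, and put
$$\pi_0=\gamma,\qquad\lambda_r=\psi\!\left(\frac1{\gamma\pi_r}\right),\qquad\pi_{r+1}=\pi_r\lambda_r .$$
Write $\bar g^{(t)}=\frac1N\sum_ig_i^{(t)}$ and $z_i^{(t)}=g_i^{(t)}-g_i^{(0)}$.

**Algorithm 1: Trimmed Panels.**

1. For each client, toss independent coins indexed by $t=1,\dots,k-1$, each with success probability $\gamma$. Place the client in panel $P_t$ if its first success has index $t$.
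2. After round $r<t$, delete from $P_t$ the $\lceil\gamma\pi_rN\rceil$ members with the largest gradient norms. Break ties by index, and delete everyone if there are fewer members.
3. A remaining member $i$ stays in $P_t$ only if it attends round $r+1$ and an independent server coin with success probability $\lambda_r/p_i^{(r+1)}$ succeeds.
4. Set $\widehat g^{(0)}=\bar g^{(0)}$. In round $t\ge1$, set $\widehat g^{(t)}=\bar g^{(0)}+\frac1{N\pi_t}\sum_{i\in P_t}z_i^{(t)}$.

Step 2 ensures that step 3 is well defined. Step 3 makes the survival probability exactly $\lambda_r$, so the panels no longer depend on the benchmark.

**Lemma 2 (Properties of the Panel Estimator).** *Suppose that $\gamma\pi_kN\ge1$, which holds whenever*
$$k\le\ell-1-\log^*\!\big(2(1+b)/\gamma^2\big).\tag{2}$$
*Let each $\theta^{(t)}$ be a deterministic function of $\widehat g^{(0)},\dots,\widehat g^{(t-1)}$. Then Algorithm 1 can be implemented by the server. For every $t<k$ and every event $A$ determined by $\theta^{(0)},\dots,\theta^{(t)}$,*
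$$\mathbb E\big[\mathbf 1_A\|\widehat g^{(t)}-\bar g^{(t)}\|\big]\le3\sqrt{k\gamma}\,\Big(\frac1N\sum_i\mathbb E\big[\mathbf 1_A\|z_i^{(t)}\|^2\big]\Big)^{1/2}.$$

The proof, in Appendix B.2, uses neither convexity nor smoothness.

### 3.4 Minimax Convergence Bound

**Theorem 1 (Minimax Error).** *Fix $b,L,D>0$ and $\sigma\ge0$. Under Assumptions 1 and 2, as $N\to\infty$, uniformly over all $T\ge\log^*N$,*
$$\mathcal E(N,T)=(1+o(1))\,\frac{LD^2}{(\log^*N)^2}.$$

The lower bound is proved in Appendix B.3 and the upper bound in Appendix B.4. With full participation and exact gradients, the error would be of order $LD^2/T^2$. Rule (1) replaces $T$ by $\log^*N$. In particular, this class has no safe positive level of autonomy.

A polynomial response changes the scale but leaves a floor.

**Proposition 1 (Polynomial Response).** *Replace $\psi$ by $\psi(u)=1/(1+u^\chi)$ with $\chi>1$. Under Assumptions 1 and 2, for fixed $L,D,\sigma$, large $N$ and all $T\ge\ln\ln N$, we have $\mathcal E(N,T)=\Theta_\chi\big(LD^2/(\ln\ln N)^2\big)$.*

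The proof is in Appendix B.5.

## 4 Server Policies under Bounded Heterogeneity

We now impose the heterogeneity bound of Anonymous (2026), whose $\zeta_{1,2}$ is our $\zeta^2$.

**Assumption 3 (Bounded Gradient Dissimilarity).** *$\|\nabla F_i(\theta)-\nabla F_j(\theta)\|\le\zeta$ for all $i,j,\theta$.*

Clients judge one model and then report on the next. A server can exploit this delay if it knows a model that fits all clients comparably badly. Call $x$ a *$\varrho$-decoy* if $0<\max_i\|\nabla F_i(x)\|\le\varrho\min_i\|\nabla F_i(x)\|$.

**Lemma 3 (Decoy Models).** *Let $\sigma=0$ and let $x$ be a $\varrho$-decoy. After any history, alternating between $x$ and $\theta$ for $2n$ rounds reveals $\nabla F_i(\theta)$ for all $i$, with probability at least $1-Ne^{-n\psi(\varrho)/2}$.*

Under Assumption 3, any point where some gradient norm exceeds $2\zeta$ is a $2$-decoy. Hence the server either finds a decoy or sees only gradients of order $\zeta$. Let $\mathcal E_\zeta$ denote the minimax error under Assumptions 1 and 3 with exact gradients.

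**Theorem 2 (Optimal Error Floor).** *There are absolute constants $C_1,C_2>0$ such that, for every $b>0$, all $N\ge N_0(b)$ and all $L,D,\zeta>0$,*
$$C_1\min\{b,1\}\,\Delta\ \le\ \inf_T\mathcal E_\zeta(N,T)\ \le\ C_2\,\Delta,\qquad \Delta=\min\left\{\frac{LD^2}{\ell^2},\frac{\zeta D}{\sqrt\ell}\right\}.$$
*The lower bound holds with two groups, each consisting of identical clients.*

The proofs are in Appendix C. Optimizing the free parameter in Theorem 5 of Anonymous (2026) gives a floor of order $\zeta D$ for one group's objective under static participation. Under their dynamic rule, and for large $L$, the best server improves on this order by a factor of $\Theta_b(\sqrt{\log^*N})$ and no more. Our lower bound also holds if the target is the objective of the departing group alone.

## 5 Extension to Strongly Convex Objectives

Suppose that gradients are exact, Assumption 1 holds, and every $F_i$ is $\mu$-strongly convex. We do not impose Assumption 3. Let $\kappa=L/\mu$ and $\Lambda=b(\kappa-1)$. Let $T_\epsilon$ be the least horizon at which the minimax error over this class is below $\epsilon\mu D^2$.

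Every sufficiently distant model is now a decoy with $\varrho$ close to $\kappa$. The next theorem shows that no policy has a substantially better way to attract clients.

**Theorem 3 (Strongly Convex Round Complexity).** *Let $0<\epsilon\le1/360$. For an absolute constant $C_3$,*
$$T_\epsilon\le C_3\,e^{\Lambda}\sqrt\kappa\,\ln^2(N\kappa/\epsilon).$$
*If $N\ge2\kappa\ge6$ and $\Lambda\ge8\ln(8N)$, then, even for two groups with quadratic objectives,*
$$T_\epsilon>\frac{e^{(1-180\epsilon)\Lambda}}{11N}.$$

The proof is in Appendix D.

**The Critical Autonomy Threshold.** Under the conditions of the lower bound, $\epsilon\le1/(180\Lambda)$ gives $T_\epsilon>e^\Lambda/(30N)$. Therefore
$$\ln T_\epsilon=b(\kappa-1)\pm O\big(\ln N+\ln\ln(1/\epsilon)\big).$$
In this regime, a horizon $T$ tolerates autonomy up to about $\ln T/(\kappa-1)$, and no policy tolerates substantially more.

## 6 Conclusion

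We determined the minimax error of smooth convex learning when clients compare their gradient norms with those of the active set. The benchmark falls as clients leave, which limits the worst-case effective horizon to $\log^*N$. Trimmed panels attain this limit, and decoy models remove the error floor under strong convexity with exact gradients.

These are worst-case results. The hard instances depend on $N$ and $T$ and have high dimension. The convex ones contain a group with uniformly small gradients, so they do not cover populations with a common positive noise floor. The leading constant in Theorem 1 emerges only for extremely large $N$. We have not analyzed payments, client-specific broadcasts, or response exponents $\chi\le1$.

## AI USE STATEMENT

This paper, including its statements and proofs, was produced by an AI system. The proofs have not been machine-checked.

## A Related Work

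**Client participation in FL.** Convergence results cover general, Markovian and non-stationary availability (Wang & Ji, 2022; Sun et al., 2025; Xiang et al., 2026). On the negative side, Yang et al. (2022) proved an error floor for worst-case arrivals, and Morishita (2026) proved one for misspecified weights. In our lower bounds, the adversary chooses only the objectives. Participation follows a known rule that the server can influence, and the server's aggregation is unrestricted.

**Defection and unraveling.** The idea that departures shift an average and cause further departures goes back to Akerlof (1970). Capitaine et al. (2024) established it in a collaborative learning game with private data quality. Hashimoto et al. (2018) studied loss-dependent retention, and Han et al. (2023) studied clients who leave permanently once satisfied. The rule we analyze, and the observation that it creates a feedback loop, are due to Anonymous (2026). To our knowledge, its minimax error and its $\log^*N$ horizon have not been determined before.

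**Optimization tools.** Our estimator combines inverse probability weighting (Horvitz & Thompson, 1952) with a stored-gradient correction (Johnson & Zhang, 2013). The optimizer is that of Kim & Fessler (2016), whose exact optimality among deterministic methods was proved by Drori (2017). Our hard function is a smoothed maximum of affine functions (Guzmán & Nemirovski, 2015), with slopes and offsets related as in Drori's construction. Random directions and a norm term handle randomized and distant queries, following Woodworth & Srebro (2017) and Diakonikolas & Guzmán (2019). We claim no novelty for these tools.

## B Convex Objective Analysis

### B.1 Unraveling Time

*Proof of Lemma 1.* We may assume that $T$ exceeds the value of $k$ found below. Let $n_0=|G_0|\ge N/(1+m\delta)$, and define
$$Y_r=\frac1{|\mathcal S^{(r)}|}\sum_{j=1}^m2^j\,|\mathcal S^{(r)}\cap G_j|,$$
with $Y_r=0$ in an empty round. A nonempty graded round has $M^{(r)}\le s(Y_r+1/K)$. Let $\tau$ be the first round that is not graded or has $Y_r\le1/K$, and put $Z_r=Y_r\mathbf 1\{\tau\ge r\}$.

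**One-step bound.** On $\{\tau>r\}$ we have $M^{(r)}\le2sZ_r$, so clients in $G_j$ have ratio at least $t_j:=2^{j-2}/Z_r$. Quiet clients have the smallest norm, so each attends with probability at least $1/2$. Given that a particular loud client attends, the conditional mean of $1/|\mathcal S^{(r+1)}|$ is therefore at most
$$\mathbb E\frac1{1+\operatorname{Bin}(n_0,1/2)}\le\frac2{n_0}.$$
Since $\psi$ is decreasing, $t_j\psi(t_j)\le2\int_{t_j/2}^{t_j}\psi$. Hence
$$\mathbb E[Z_{r+1}\mid\mathcal F^{(r)}]\le2\delta\sum_j2^j\psi(t_j)=8\delta Z_r\sum_jt_j\psi(t_j)\le16\delta Z_r\int_{1/(4Z_r)}^\infty\psi .\tag{3}$$
On $\{\tau\le r\}$ we have $Z_{r+1}=0$. Using $\psi(u)\le\min\{1,e^{b(1-u)}\}$ and the value of $\delta$, we obtain
$$\mathbb E[Z_{r+1}\mid\mathcal F^{(r)}]\le Z_r\min\big\{\tfrac12,\ e^{b-b/(4Z_r)}\big\},\tag{4}$$
where the right side is zero if $Z_r=0$.

**Tower growth.** Define
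$$y_0=\ln\max\{16/b,\ 4e^b/\epsilon\},\qquad x_0=16y_0/b\ge1,\qquad x_{t+1}=e^{bx_t/8}.$$
The numbers $y_t=bx_t/16$ satisfy $y_0\ge1$ and $y_{t+1}=\frac b{16}e^{2y_t}\ge e^{y_t}\ge y_t+1$. As $x_{t+1}=e^{2y_t}$, it follows that $x_t\ge\operatorname{tow}(t)$ and $\sum_{t\ge1}e^b/x_t\le\epsilon/4$.

Choose $r_0$ with $2^{m-r_0}x_0\le\epsilon/4$. Since $Z_0\le2^m$, the first bound in (4) and Markov's inequality give $\mathbb P(Z_{r_0}>1/x_0)\le\epsilon/4$. On $\{Z_r\le1/x_t\}$, the second bound gives
$$\mathbb P(Z_{r+1}>1/x_{t+1}\mid\mathcal F^{(r)})\le x_{t+1}e^{b-bx_t/4}=e^b/x_{t+1}.$$
Thus, with $r_1=r_0+\ell$, we have $Z_{r_1}\le1/N$ with probability at least $1-\epsilon/2$. A nonzero $Y_r$ is at least $2/N$, so this implies $\tau\le r_1$. Moreover,
$$\mathbb P(\tau\le r_1,\ \mathcal S^{(\tau)}=\emptyset)\le r_12^{-n_0}\le\epsilon/4$$
for large $N$, because the round before $\tau$ is graded and nonempty.

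**No return.** Suppose that $\mathcal S^{(\tau)}\neq\emptyset$ and $r>\tau$. Suppose also that all rounds before $r$ are graded, and that no loud client attended strictly between $\tau$ and $r$. The last nonempty round before $r$ then had $Y\le1/K$, so all loud ratios were at least $K/2$. Some loud client attends round $r$ with conditional probability at most $N\psi(K/2)\le\epsilon/(4T)$. A union bound over $r$ completes the proof, with $C=r_0+1$. □

### B.2 Properties of the Panel Estimator

*Proof of Lemma 2.* **The horizon.** Let $V_r=2(1+b)/(\gamma\pi_r)\ge8$. Since $1/\psi(u)\le2e^{bu}$, we have $V_{r+1}\le2V_re^{V_r/2}\le e^{V_r}$. Under (2), this gives $V_k\le\operatorname{tow}(\ell-1)<N$, and so $\gamma\pi_kN\ge1$.

**Implementability.** Every current panel member has attended all rounds so far. The server therefore knows its gradient and its next participation probability. If member $i$ survives the deletion after round $r$, at least $\gamma\pi_rN$ active clients have norm at least $\|g_i^{(r)}\|$. Thus $u_i^{(r)}\le1/(\gamma\pi_r)$, which also holds when $M^{(r)}=0$. Hence $p_i^{(r+1)}\ge\lambda_r$.

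**Decoupling.** The panels are disjoint. Given the history, their undeleted members therefore survive independently, each with probability exactly $\lambda_r$. Consequently, the samples, models and panels have the same joint law as in a process where survival is decided by independent $\operatorname{Bernoulli}(\lambda_r)$ coins, tossed in advance for each client, panel and round. We work with that process.

The case $t=0$ is trivial, so fix $t\ge1$. Let $\mathcal G$ be generated by all samples and all coins of panels $1,\dots,t-1$, including their initial coins. The models and gradients through round $t$ are $\mathcal G$-measurable. So are $A$ and the set $U$ of clients initially placed in earlier panels. The coins of panel $t$ are independent of $\mathcal G$. Write $z_i=z_i^{(t)}$ and $W^2=\frac1N\sum_i\|z_i\|^2$.

**Sampling error.** Let $Q$ be the set of clients whose initial coin and $t$ survival coins for panel $t$ all succeed. Given $\mathcal G$, each client lies in $Q$ independently with probability $\pi_t$. Hence
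$$\mathbb E\Big[\Big\|\frac1{N\pi_t}\sum_{i\in Q}z_i-\frac1N\sum_iz_i\Big\|^2\ \Big|\ \mathcal G\Big]\le\frac{W^2}{N\pi_t}\le\gamma W^2.$$

**Trimming error.** The final panel satisfies $P_t\subseteq Q$. Put $\beta_i=\mathbb P(i\in Q\setminus P_t\mid\mathcal G)/\pi_t\in[0,1]$. A client in $Q\setminus P_t$ either lies in $U$ or was deleted after some round $r<t$. In the second case, its later coins are independent of the deletion, and all succeed with probability $\pi_t/\pi_r$. Therefore
$$\sum_i\beta_i\le|U|+\sum_{r<t}\frac{\lceil\gamma\pi_rN\rceil}{\pi_r}\le|U|+2k\gamma N.$$
Since $\mathbb E|U|\le k\gamma N$ and $\beta_i^2\le\beta_i$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[\mathbf 1_A\Big\|\frac1{N\pi_t}\sum_{i\in Q\setminus P_t}z_i\Big\|\Big]\le\mathbb E\Big[\frac{\mathbf 1_A}N\sum_i\beta_i\|z_i\|\Big]\le\sqrt{3k\gamma}\,\big(\mathbb E[\mathbf 1_AW^2]\big)^{1/2}.$$
Adding the two errors and using $\sqrt\gamma+\sqrt{3k\gamma}\le3\sqrt{k\gamma}$ proves the lemma. □

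### B.3 Minimax Lower Bound

Take $\theta^{(0)}=0$. Let $k$ and $K$ be as in Lemma 1, and let $n=k+1$. Consider numbers $a_1\ge\dots\ge a_n>0$ and $c_1>\dots>c_{n+1}=:c>0$ such that
$$c_j-c_{j+1}>a_j^2/L\quad(j\le n),\qquad\sum_{j\le n}c_j^2/a_j^2\le D^2.\tag{5}$$
For an orthonormal frame $v_1,\dots,v_n\in\mathbb R^d$, define
$$h_j(y)=\max\Big\{0,\ 2a_1(\|y\|-D),\ \max_{l\le j}\big(a_l\langle v_l,y\rangle+c_l\big)\Big\},$$
$$f_j(\theta)=\min_y\Big\{h_j(y)+\frac L2\|y-\theta\|^2\Big\},\qquad f=f_n .$$
As a Moreau envelope, $f$ is convex, $L$-smooth and $2a_1$-Lipschitz. It is nonnegative and vanishes at $\theta^\circ=-\sum_l(c_l/a_l)v_l$, which has norm at most $D$. Put
$$\omega=\min_j\frac{c_j-c_{j+1}-a_j^2/L}{2a_1},\qquad R=2D+\frac{c_1}{a_1}+\frac{2a_1}L.$$
Call $\theta$ *$j$-blind* if $\|\theta\|\ge R$, or if $|\langle v_l,\theta\rangle|\le\omega$ for all $l\ge j$. A $j$-blind point is also $n$-blind.

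**Lemma 4 (Blind Models).** *If $\theta$ is $j$-blind for some $j\le n$, then $\nabla f(\theta)=\nabla f_j(\theta)$, $f(\theta)>c$, and $\|\nabla f(\theta)\|\ge c/(R+D)$.*

*Proof.* Let $y$ attain the minimum defining $f_j(\theta)$, so that $\nabla f_j(\theta)=L(\theta-y)\in\partial h_j(y)$.

If $\|\theta\|\ge R$, then $\|y\|\ge2D+c_1/a_1$. The norm term at $y$ is then at least $a_1\|y\|+c_1$, which dominates every affine term of $h_n$.

Otherwise, the subdifferential formula for a maximum gives
$$(1+\beta)y=\theta-\frac1L\sum_{l\le j}\alpha_la_lv_l$$
for some $\beta\ge0$ and $\alpha_l\in[0,1]$. Here we used that the norm term can be active only at $y\ne0$. It follows that
$$a_j\langle v_j,y\rangle+c_j\ge c_j-a_j^2/L-a_1\omega\ge c_{j+1}+a_1\omega,$$
while $a_l\langle v_l,y\rangle+c_l\le c_{j+1}+a_1\omega$ for $l>j$.

In both cases $h_n(y)=h_j(y)>c$. Since $h_n\ge h_j$ everywhere, $y$ also attains the minimum defining $f(\theta)$. This proves the first two claims.

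For the third, choose $\theta'$ on the segment $[\theta^\circ,\theta]$ with $f(\theta')=c$. By the second claim, $\|\theta'\|<R$. Convexity along the segment gives $\|\nabla f(\theta)\|\ge c/\|\theta'-\theta^\circ\|\ge c/(R+D)$. □

**Lemma 5 (Reduction to the First Rounds).** *In the setting of Lemma 1, let gradients be exact. Let $F_i=\phi_i$ for quiet clients and $F_i=f+\phi_i$ for loud clients, where the $\phi_i$ do not depend on the frame. They may involve extra coordinates, which $f$ and the definition of blindness ignore. Suppose that every round with an $n$-blind model is $K$-graded. For a uniformly random frame and large enough $d$, every policy has $\mathbb P(f(\theta^{(T)})>c)\ge1-2\epsilon$.*

*Proof.* Define a surrogate run with the same server randomness and the same uniform variables for participation. In each round $r<k$, it replaces $\nabla f$ by $\nabla f_{r+1}$. From round $k$ on, it bars all loud clients.

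The surrogate model $\theta^{(r)}$ depends on the frame only through $v_1,\dots,v_{\min(r,k)}$. Given these vectors, each later $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. By the standard spherical cap bound, $\theta^{(r)}$ fails to be $(\min(r,k)+1)$-blind with probability at most $2n\exp(-(d-k)\omega^2/(2R^2))$. For large $d$, no such failure occurs for $r\le T$, with probability at least $1-\epsilon$.

Intersect this event with the event of Lemma 1 for the true run. We claim that the two runs then coincide. Suppose that they agree before round $r$. The models $\theta^{(r)}$ are equal, and all earlier rounds are graded. If $r<k$, the participation probabilities agree, and the gradients agree by Lemma 4. If $r\ge k$, no loud client attends in either run, and the quiet clients behave identically. By induction, the true output is $n$-blind, and Lemma 4 applies. □

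*Proof of the lower bound in Theorem 1.* Fix $\epsilon\in(0,1/2)$. Let $|G_0|=\lceil\epsilon N\rceil$, and divide the other clients as evenly as possible into $m=\lceil2/(\epsilon\delta)\rceil$ groups. For large $N$, every group has at least two members and $|G_j|\le\delta|G_0|$ for $j\ge1$. Choose
$$c_j=\frac Bj,\qquad a_j^2=\frac{(1-\epsilon)LB}{j(j+1)},\qquad B=\frac{(1-\epsilon)LD^2}{n+1+\ln n}.$$
Condition (5) holds because $\sum_{j\le n}(1+1/j)\le n+1+\ln n$.

Add two coordinates $w\in\mathbb R^2$. Give each client a unit vector $e_i\in\mathbb R^2$, equally spaced around the circle within each group, so that each group's vectors sum to zero. With $s=2a_1$, set
$$F_i(\theta,w)=\begin{cases}(s/K)\langle e_i,w\rangle,&i\in G_0,\\ f(\theta)+2^{j-1}s\langle e_i,w\rangle,&i\in G_j,\ j\ge1.\end{cases}$$
Every round is $K$-graded, since $\|\nabla f\|\le s$. The linear terms cancel, so $F=(1-|G_0|/N)f$ and Assumption 1 holds. Averaging over the frame in Lemma 5 gives, for every $T$,
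$$\mathcal E(N,T)\ge(1-2\epsilon)\Big(1-\frac{\lceil\epsilon N\rceil}N\Big)\frac{(1-\epsilon)LD^2}{(n+1)(n+1+\ln n)}.$$
Here $n=\ell+O_{b,\epsilon}(1)$, independently of $T$. Let $N\to\infty$ and then $\epsilon\to0$. □

### B.4 Minimax Upper Bound

We use the following result of Kim & Fessler (2016, Theorem 2). For each $k$, there are coefficients $\alpha_t,\alpha_t'\in[0,1]$ such that the recursion $x_0=y_0=\theta^{(0)}$,
$$y_{t+1}=x_t-\tfrac1L\nabla F(x_t),\qquad x_{t+1}=y_{t+1}+\alpha_t(y_{t+1}-y_t)+\alpha_t'(y_{t+1}-x_t)\tag{6}$$
satisfies $F(x_k)-F(\theta^\star)\le LD^2/(k+1)^2$ under Assumption 1.

*Proof of the upper bound in Theorem 1.* The gradient step is nonexpansive, so $\max\{\|x_t-\theta^\star\|,\|y_t-\theta^\star\|\}$ grows by at most a factor of $5$ per step. All exact iterates therefore lie in the ball $\mathcal B$ of radius $\rho=2\cdot5^kD$ around $\theta^{(0)}$.

The server runs (6) with the estimates of Algorithm 1, and projects each new $x$-iterate onto $\mathcal B$ to obtain $\theta^{(t+1)}$. It outputs $\theta^{(k)}$. We have $(\mathbb E\|z_i^{(t)}\|^2)^{1/2}\le L\rho+2\sigma$, and also
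$$\mathbb E\|\bar g^{(t)}-\nabla F(\theta^{(t)})\|\le\sigma/\sqrt N\le\sigma\sqrt\gamma.$$
Lemma 2 yields
$$\mathbb E\|\widehat g^{(t)}-\nabla F(\theta^{(t)})\|\le7\sqrt{k\gamma}\,(L\rho+\sigma)=:L\beta.$$
Let $\varepsilon_t$ be the larger of the two expected distances between the server's iterates and $(x_t,y_t)$. Nonexpansiveness gives $\varepsilon_{t+1}\le5\varepsilon_t+3\beta$, so $\varepsilon_k\le5^k\beta$. Since $\|\nabla F\|\le2L\rho$ on $\mathcal B$,
$$\mathbb E[F(\theta^{(k)})-F(\theta^\star)]\le\frac{LD^2}{(k+1)^2}+56\cdot125^k\sqrt{k\gamma}\,(LD^2+\sigma D).\tag{7}$$
Take $\gamma=e^{-12\ell}$ and the largest $k$ allowed by (2). Then $k=\ell-O_b(\log^*\ell)$ and $k\le T$. The last term of (7) is at most $56\sqrt\ell\,e^{-\ell}(LD^2+\sigma D)=o(\ell^{-2})$. □

### B.5 Polynomial Response

*Proof of Proposition 1.* In Lemma 1, take $\delta=1/(32\int_0^\infty\psi)$ and any $K\ge2$ with $NT\psi(K/2)\le\epsilon/4$. Inequality (3) remains valid and gives
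$$\mathbb E[Z_{r+1}\mid\mathcal F^{(r)}]\le\min\{Z_r/2,\ C_\chi Z_r^\chi\}.$$
Use the thresholds $x_{t+1}=x_t^{(1+\chi)/2}$. The failure probabilities are at most $C_\chi x_t^{-(\chi-1)/2}$, and they sum to at most $\epsilon/4$ for a large constant $x_0$. We reach $x_t\ge N$ in $O_\chi(\ln\ln N)$ steps. The rest of Appendices B.1 and B.3 is unchanged.

For the upper bound, put $\ell'=\ln\ln N$, $\gamma=e^{-12\ell'}$ and $k=\lfloor\ell'/(2\ln(1+\chi))\rfloor\le\ell'$. The numbers $V_r=2/(\gamma\pi_r)$ satisfy $V_{r+1}\le V_r^{1+\chi}$. For large $N$,
$$\ln V_k\le\sqrt{\ln N}\,(24\ell'+1)\le\ln N.$$
Thus $\gamma\pi_kN\ge1$. The estimator bound of Lemma 2 needs only this condition and the monotonicity of $\psi$, so (7) applies. □

## C Server Policies under Bounded Heterogeneity

*Proof of Lemma 3.* After a nonempty round, the active client with the smallest norm has ratio at most $1$. Empty rounds preserve the probabilities. Hence every round is nonempty with conditional probability at least $1/2$.

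After a nonempty round at $x$, all ratios are at most $\varrho$. In each pair of rounds, a given client therefore reports at $\theta$ with conditional probability at least $\psi(\varrho)/2$. A union bound over the clients proves the claim. □

*Proof of Theorem 2.* **Lower bound.** Use Appendix B.3 with $m=1$, $\epsilon=1/4$ and $|G_1|=\lfloor\delta N/2\rfloor$. For large $N$, we have $q:=|G_1|/N\ge\delta/4$ and $n\le2\ell$. Choose
$$a_j=a=\min\Big\{\frac\zeta4,\frac{LD}{4n^{3/2}}\Big\},\qquad c=\frac{aD}{2\sqrt n},\qquad c_j=c\Big(2-\frac{j-1}n\Big).$$
These numbers satisfy (5), and $c\ge\Delta/32$. Let $F_i=f$ on $G_1$ and $F_i(\theta)=\eta\sqrt{D^2+\|\theta\|^2}$ on $G_0$, where
$$\eta=\min\Big\{\frac\zeta2,\ LD,\ \frac c{K(R+D)},\ \frac{qc}{4D}\Big\}.$$
Both objectives are convex, $L$-smooth and $\zeta/2$-Lipschitz. Every point of norm greater than $D$ has a larger value of $F$ than $\theta^\circ$. Thus Assumptions 1 and 3 hold.

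By Lemma 4, rounds with $n$-blind models are $K$-graded, with $s=\|\nabla f(\theta)\|$. Since $F(\theta)-F(\theta^\circ)\ge qf(\theta)-\eta D$, Lemma 5 gives an expected error of at least
$$qc/2-\eta D\ge qc/4\ge\delta\Delta/512.$$
Finally, $\delta\ge\min\{b,1\}/64$. For the objective $f$ of the loud group alone, the expected error is at least $c/2$.

**Upper bound.** Inequality (7) with $\sigma=0$ gives $O(LD^2/\ell^2)$. For the other term, keep the same $k$ and $\gamma$. Run $k$ steps of projected gradient descent on the ball of radius $D$ around $\theta^{(0)}$, with step size $D/(3\zeta\sqrt k)$. As the search direction, use the projection $\widetilde g^{(t)}$ of $\widehat g^{(t)}$ onto the centered ball of radius $3\zeta$. The usual telescoping argument gives
$$\sum_{t<k}\langle\widetilde g^{(t)},\theta^{(t)}-\theta^\star\rangle\le3\zeta D\sqrt k.$$

Let $A_t$ be the event that all client gradients at $\theta^{(0)}$ and $\theta^{(t)}$ have norm at most $3\zeta$. Let $A=\bigcap_{t<k}A_t$ and $\bar\theta=\frac1k\sum_{t<k}\theta^{(t)}$. On $A_t$, the projection does not increase the distance to $\nabla F(\theta^{(t)})$, and $\|z_i^{(t)}\|\le6\zeta$. Convexity and Lemma 2, applied with each $A_t$, give
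$$\mathbb E\big[\mathbf 1_A(F(\bar\theta)-F(\theta^\star))\big]\le\frac{3\zeta D}{\sqrt k}+36\zeta D\sqrt{k\gamma}\le\frac{4\zeta D}{\sqrt k}$$
for large $N$.

The server next rebroadcasts each $\theta^{(t)}$, $t<k$, until somebody attends. If all norms received are at most $2\zeta$, then $A$ holds by Assumption 3, and it outputs $\bar\theta$.

Otherwise it has found a point where all norms exceed $\zeta$ and differ by at most $\zeta$. This point is a $2$-decoy. The server then runs exact gradient descent from $\theta^{(0)}$ with step $1/L$, collecting each gradient through Lemma 3, and outputs the last completed iterate. If time runs out before either case is identified, it outputs $\theta^{(0)}$.

Whenever it does not output $\bar\theta$, its error is at most $LD^2/2$. After $j$ exact steps, the error is at most $LD^2/(2j)$. All waiting times have geometric tails, uniformly over instances. The contribution of these cases therefore tends to zero uniformly as $T\to\infty$. Since $k\ge\ell/2$ for large $N$, the bound follows. □

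## D Extension to Strongly Convex Objectives

*Proof of Theorem 3.* **Upper bound.** After round $0$, the server knows $\Gamma=\max_i\|\nabla F_i(\theta^{(0)})\|$. At distance $\rho$ from $\theta^{(0)}$, all gradient norms lie in $[\mu\rho-\Gamma,L\rho+\Gamma]$. The server can therefore choose a $(\kappa+1/b)$-decoy, for which $\psi(\kappa+1/b)\ge e^{-\Lambda}/4$.

Accelerated gradient descent has error at most $LD^2e^{-J/\sqrt\kappa}$ after $J$ exact gradients (Nesterov, 2018, Section 2.2). Take $J=\lceil\sqrt\kappa\ln(4\kappa/\epsilon)\rceil$, and collect each gradient using Lemma 3 with $n=\lceil8e^\Lambda\ln(NJ\kappa/\epsilon)\rceil$. Some collection fails with probability at most $\epsilon/\kappa$, in which case the server outputs $\theta^{(0)}$. The expected error is at most $\frac34\epsilon\mu D^2$, after $1+2nJ$ rounds.

**Lower bound: the instance.** By scaling and translation, let $\mu=1$, $D=3/2$ and $\theta^{(0)}=v$, a unit vector. Draw $z$ uniformly from the unit sphere of $v^\perp$. Put
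$$\eta=180\epsilon\le\tfrac12,\qquad \nu=\sqrt{\eta(1-\eta)},\qquad w=\sqrt\eta\,v+\sqrt{1-\eta}\,z,\qquad P=I-ww^\top.$$
Quiet clients have gradient $\theta$. There are $\lfloor N/(\kappa-1)\rfloor$ loud clients, with gradient
$$g(\theta)=\theta+(\kappa-1)(P\theta+\nu z).$$
Both are gradients of quadratics with Hessian eigenvalues in $[1,\kappa]$. The loud fraction $q$ satisfies $q\le1/2$ and $s:=q(\kappa-1)\in[1/2,1]$. The population minimizer is $\theta^\star=-s\nu(I+sP)^{-1}z$, so
$$\|\theta^\star\|\le\tfrac12,\qquad|\langle z,\theta^\star\rangle|\ge\frac{s\nu}{1+s}\ge\sqrt{\eta/18}.\tag{8}$$
In particular, $\|\theta^\star-\theta^{(0)}\|\le D$.

**The first round.** Let $\kappa'=1+(1-\eta)(\kappa-1)$. Since $Pv=(1-\eta)v-\nu z$, we have $g(v)=\kappa'v$, which reveals nothing about $z$. The loud ratio $u$ in round $0$ satisfies
$$u-1=\frac{(1-q)(\kappa'-1)}{1+q(\kappa'-1)}\ge\frac{\kappa-1}8.$$
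Some loud client attends round $1$ with probability at most $Ne^{-\Lambda/8}\le1/8$. No quiet client attends it with probability at most $2^{-N/2}\le1/8$.

**Later rounds.** Write $\theta=\theta'+tz$ with $\theta'\perp z$. The projection of $g(\theta)$ onto $z^\perp$ is
$$\kappa\theta'-(\kappa-1)\eta\langle v,\theta'\rangle v-(\kappa-1)\nu t\,v.$$
Hence $\|g(\theta)\|\ge\kappa'\|\theta'\|-\kappa|t|\ge\kappa'\|\theta\|-2\kappa|t|$. Also $g(0)\ne0$.

Fix $0<\omega\le1/(2\kappa b)$, and call $\theta$ *uninformed* if $|\langle z,\theta\rangle|\le\omega\|\theta\|$. Consider a nonempty round with an uninformed model in which only quiet clients attend. Its benchmark is $\|\theta\|$, so each loud client's next probability is at most
$$\psi(\kappa'-1/b)\le e^{1-(1-\eta)\Lambda}.$$
Empty rounds preserve this bound.

Couple the true run with a surrogate run that bars loud clients from round $1$ on. The surrogate models are independent of $z$. For large $d$, all of them, including the output, are uninformed with probability at least $7/8$. Suppose that $T\le e^{(1-\eta)\Lambda}/(11N)$. Outside the three failure events already counted, the runs separate with probability at most
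$$\frac{NT}2\,e^{1-(1-\eta)\Lambda}\le\frac e{22}<\frac18.$$
The true output is therefore uninformed with probability at least $1/2$.

**The error.** On this event, (8) shows that $\rho=\|\theta^{(T)}-\theta^\star\|$ satisfies $\rho\ge\sqrt{\eta/18}-\omega(\rho+1/2)$. For sufficiently small $\omega$, this gives $\rho^2\ge\eta/20$. By strong convexity, the expected error is at least $\eta/80=\epsilon\mu D^2$. □
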